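\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\T}{\mathsf{T}}

\title{Short Proofs of the Generalization Error Bounds of Neural Networks with Angularly Diverse Hidden Units}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Xie, Deng and Xing showed that spreading out the weight vectors of a neural network lowers a bound on its estimation error and raises a bound on its approximation error. We give short proofs of both bounds. Their main theorem, the estimation bound, follows with its original constants from McDiarmid's inequality and one elementary lemma. In that lemma an independent copy of a maximizer does the work usually divided between symmetrization and contraction. For the approximation bound, whose statement needs small corrections, we replace a long sphere-packing construction by one explicit formula. We also reduce the term that pays for diversity by a factor of at least $4m$, where $m$ is the number of hidden units.
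\end{abstract}

\section{Introduction}

Hidden units that point in nearly the same direction learn nearly the same feature, and several regularizers have been designed to push them apart. Xie, Deng and Xing \cite{XDX} studied what this does to generalization. They measure diversity by a lower bound $\theta$ on the angles between weight vectors. Their main result \cite[Theorem 1]{XDX} bounds the estimation error by a decreasing function of $\theta$. A companion result \cite[Theorem 3]{XDX} bounds the approximation error by an increasing function of $\theta$.

Their estimation proof imports a Rademacher risk bound, which rests on McDiarmid's inequality and ghost-sample symmetrization. It then moves between two kinds of Rademacher complexity, with a contraction theorem for each and a translation rule for one. Known tools can reduce the two contraction theorems to the one-sided version of Meir and Zhang \cite{MZ}, but symmetrization and contraction remain separate arguments. We show that one argument, about as long as the proof of one-sided contraction alone, does both jobs.

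Their approximation proof depends on moving arbitrary vectors to nearby diverse ones. This is done through a planar construction, maximal packings of spherical slices, compactness and connectedness arguments, and a greedy matching. We show that it is enough to sort $m$ numbers and shift them.

This paper contributes the following.
\begin{itemize}
\item A proof of the main theorem at full strength whose only imported probabilistic tool is McDiarmid's inequality. It carries over to deeper networks and other losses.
\item An explicit formula that separates $m$ directions by $\theta$ and turns each by at most $(m-1)\theta$, against $3m\theta$ in \cite{XDX}. This gives a self-contained proof of the approximation bound.
\end{itemize}

Section 2 defines diversity. Section 3 states and proves the bounds; the whole proof of the main theorem is Section~\ref{sec:proof}. Section 4 traces the ideas to earlier work, and Section 5 concludes.

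\section{Neural Networks with Diverse Hidden Units}

The mutual angular regularizer \cite{KDD} rewards a large mean and a small variance of the non-obtuse angles between weight vectors. It enters the error bounds only through the following property. For $0\le\theta\le\pi/2$, call $w_1,\dots,w_m\in\R^d$ \emph{$\theta$-diverse} if
\[
|w_j^\T w_k|\le \|w_j\|\,\|w_k\|\cos\theta\qquad(j\ne k).
\]
A network is $\theta$-diverse if the weight vectors of its hidden units are. Unmarked norms are Euclidean.

\section{Generalization Error Analysis}

\subsection{Setup}

We work in the setting of \cite[Section 3.1]{XDX}.
\begin{itemize}
\item Data: $(x_i,y_i)_{i=1}^n$ are independent copies of $(x,y)$, with $\|x\|\le C_1$ and $|y|\le C_2$.
\item Networks: $f(x)=\sum_{j=1}^m\alpha_jh(w_j^\T x)$, where $h$ is $L$-Lipschitz, $\|w_j\|\le C_3$ and $\|\alpha\|\le C_4$. We index networks by their parameters.
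\item Hypothesis set: a set $\F$ of such networks, independent of the sample. With probability at least $\tau$, all its members are $\theta$-diverse. A hard angle constraint is the case $\tau=1$.
\item Risks: $R(f)=\E(f(x)-y)^2$ and $\hat R(f)=\frac1n\sum_i(f(x_i)-y_i)^2$, minimized over $\F$ by $f^*$ and $\hat f$ respectively.
\end{itemize}

\subsection{Estimation Error}

Define $\J$ and $B$ by
\[
\sqrt{\J}=C_4\Big(\sqrt m\,|h(0)|+LC_1C_3\sqrt{1+(m-1)\cos\theta}\Big),\qquad B=\sqrt{\J}+C_2 .
\]
Squaring gives the three-term expression for $\J$ in \cite{XDX}.

\begin{thm}[{\cite[Theorem 1]{XDX}}]\label{thm:est}
For $0<\delta<1$, with probability at least $(1-\delta)\tau$,
\begin{equation}\label{eq:main}
R(\hat f)-R(f^*)\le 8B\big(2LC_1C_3C_4+C_4|h(0)|\big)\sqrt{\frac mn}+B^2\sqrt{\frac{2\log(2/\delta)}{n}} .
\end{equation}
\end{thm}

The angle appears only through $B$, which decreases as $\theta$ grows.

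\subsubsection{Proof}\label{sec:proof}

McDiarmid's inequality \cite{McD} states that if $\Delta$ is a function of $n$ independent variables, and changing any one of them changes $\Delta$ by at most $c$, then $\Pr(\Delta>\E\Delta+\varepsilon)\le\exp(-2\varepsilon^2/(nc^2))$ for all $\varepsilon>0$. We need one lemma in addition.

\begin{lemma}\label{lem:compare}
Let $(X_i,Y_i)_{i=1}^n$ be independent pairs of uniformly bounded random continuous functions on a nonempty set $T\subseteq\R^k$, with $|X_i(s)-X_i(t)|\le|Y_i(s)-Y_i(t)|$ for all $s,t\in T$. Let $\sigma_1,\dots,\sigma_n$ be uniform signs, independent of each other and of the pairs. Then
\[
\E\sup_t\sum_i\big(X_i(t)-\E X_i(t)\big)\le 2\,\E\sup_t\sum_i\sigma_iY_i(t).
\]
\end{lemma}

\begin{proof}
By exhausting a countable dense subset, we may assume $T$ is finite. We replace $X_i-\E X_i$ by $2\sigma_iY_i$ for one $i$ at a time. Condition on the other summands, call their sum $a(t)$, drop the index $i$, and put $\mu(t)=\E X(t)$.

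Let $s$ maximize $a+X-\mu$, with ties broken in a fixed order. Let $s'$ have the law of $s$ and be independent of $(X,Y)$. Then $\E a(s)=\E a(s')$ and $\E\mu(s)=\E\mu(s')=\E X(s')$. Hence
\begin{align*}
\E\max(a+X-\mu)
&=\E\Big[\tfrac12\big(a(s)+a(s')\big)+X(s)-X(s')\Big]\\
&\le\E\Big[\tfrac12\big(a(s)+a(s')\big)+|Y(s)-Y(s')|\Big]\\
&\le\E\Big[\tfrac12\max(a+2Y)+\tfrac12\max(a-2Y)\Big]=\E\max(a+2\sigma Y).
\end{align*}
For the last inequality, test the first maximum at whichever of $s,s'$ has the larger value of $Y$, and the second at the other. So no replacement decreases the expected maximum.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:est}]
Condition on a set $\F$ whose members are all $\theta$-diverse.

\emph{Step 1: the range.} Let $W=[w_1,\dots,w_m]$. The largest eigenvalue of $W^\T W$ is at most its largest absolute row sum, and so at most $C_3^2(1+(m-1)\cos\theta)$. With $h$ acting coordinatewise,
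\[
|f(x)|\le C_4\|h(W^\T x)\|\le C_4\big(\sqrt m\,|h(0)|+L\|W^\T x\|\big)\le\sqrt{\J}.
\]
On this range the squared loss lies in $[0,B^2]$ and is $2B$-Lipschitz in $f(x)$.

\emph{Step 2: the mean.} Since $\hat R(\hat f)\le\hat R(f^*)$,
\[
R(\hat f)-R(f^*)\le\Delta:=\sup_{f\in\F}(R-\hat R)(f)-(R-\hat R)(f^*),
\]
and the subtracted term has mean zero. Put $S(w)=\sum_i\sigma_ih(w^\T x_i)$ for $\|w\|\le C_3$. Lemma~\ref{lem:compare} with $X_i(f)=-(f(x_i)-y_i)^2$ and $Y_i(f)=2Bf(x_i)$ gives
\[
n\,\E\Delta\le4B\,\E\sup_{f\in\F}\sum_j\alpha_jS(w_j)\le4BC_4\sqrt m\;\E\sup|S|,
\]
because $\|\alpha\|_1\le C_4\sqrt m$. Apply the lemma again, with fresh signs $\sigma_i'$, to the centered functions $X_i(w)=\pm\sigma_ih(w^\T x_i)$ and to $Y_i(w)=Lw^\T x_i$. Since $\E\|\sum_i\sigma_i'x_i\|^2\le nC_1^2$, this gives
\[
\E\sup(\pm S)\le2LC_3\,\E\Big\|\sum_i\sigma_i'x_i\Big\|\le2LC_1C_3\sqrt n .
\]
Also $\sup|S|\le|S(0)|+\sup S-\inf S$ and $\E S(0)^2=nh(0)^2$. Therefore
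\[
\E\Delta\le4BC_4\big(4LC_1C_3+|h(0)|\big)\sqrt{m/n},
\]
which is at most the first term of \eqref{eq:main}.

\emph{Step 3: the deviation.} Changing one observation changes $\Delta$ by at most $2B^2/n$. By McDiarmid's inequality, $\Delta\le\E\Delta+B^2\sqrt{2\log(2/\delta)/n}$ with probability at least $1-\delta/2$. Averaging over $\F$, we obtain \eqref{eq:main} with probability at least $(1-\delta/2)\tau\ge(1-\delta)\tau$.
\end{proof}

\subsubsection{Extensions}

\paragraph{Diversity That Depends on the Sample}
Fix a $\theta$-diverse network $f^*$. Suppose training returns a network $\hat f$ that satisfies the norm bounds and $\hat R(\hat f)\le\hat R(f^*)$, and is $\theta$-diverse with probability at least $\tau$. Run the proof on the set of all $\theta$-diverse networks and take a union bound. Then \eqref{eq:main} holds with probability at least $\tau-\delta/2$, which is at least $(1-\delta)\tau$ when $\tau\ge1/2$.

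\paragraph{Multiple Hidden Layers}
Let $v^0=W_0^\T x$, let $v^p=W_p^\T h(v^{p-1})$ for $1\le p\le P$, and let $f=v^P$. Here $W_p$ has $m_p$ columns of norm at most $c_p$, and $m_P=1$. Assume that with probability at least $\tau$ the columns of $W_p$ are $\theta_p$-diverse for every $p$ and every member of $\F$. Put $\lambda_p=c_p\sqrt{1+(m_p-1)\cos\theta_p}$ and
\begin{align*}
q_0&=\lambda_0C_1,& q_p&=\lambda_p\big(Lq_{p-1}+\sqrt{m_{p-1}}\,|h(0)|\big),\\
r_0&=c_0C_1,& r_p&=c_p\sqrt{m_{p-1}}\,\big(2Lr_{p-1}+|h(0)|\big).
\end{align*}

\begin{thm}\label{thm:deep}
With probability at least $(1-\delta)\tau$,
\[
R(\hat f)-R(f^*)\le\frac{4(q_P+C_2)\,r_P}{\sqrt n}+(q_P+C_2)^2\sqrt{\frac{2\log(2/\delta)}n}.
\]
\end{thm}

This is \cite[Theorem 2]{XDX} with $4$ in place of $8$ and $\J^p=q_p^2$; there $\tau$ is a product over layers. We have corrected two slips in the printed formulas, a missing factor $c_0^2$ in $\J^0$ and a shifted index on $c_p$ in the products.

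\begin{proof}
Step 1, applied layer by layer, gives $\|v^p\|\le q_p$. Let $U_p$ be the set of functions that a coordinate of $v^p$ can compute under the norm bounds alone. It contains $0$. We claim that $\E\sup_{u\in U_p}|\sum_i\sigma_iu(x_i)|\le r_p\sqrt n$. The case $p=0$ is the linear estimate in Step 2.

For $p\ge1$ put $S(u)=\sum_i\sigma_ih(u(x_i))$ on $U_{p-1}$. To avoid losing a factor $2$ in each layer, we use the identity behind \cite{MZ}: for bounded functions $a$ and $b$,
\[
\E_\sigma\sup(a+\sigma b)=\tfrac12\sup_{s,t}\big[a(s)+a(t)+|b(s)-b(t)|\big].
\]
Given the inputs, it lets us replace $\pm h(u(x_i))$ by $Lu(x_i)$ for one $i$ at a time. Thus $\E\sup(\pm S)\le Lr_{p-1}\sqrt n$. As in Step 2, $\E\sup|S|\le(2Lr_{p-1}+|h(0)|)\sqrt n$. The claim follows because each column of $W_p$ has $\ell_1$ norm at most $c_p\sqrt{m_{p-1}}$.

Lemma~\ref{lem:compare} now gives $\E\Delta\le4(q_P+C_2)r_P/\sqrt n$, and Step 3 applies with $B=q_P+C_2$.
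\end{proof}

\paragraph{Other Loss Functions}
If a loss is $K$-Lipschitz in $f(x)$ and lies in $[0,M]$ for $|f(x)|\le\sqrt\J$, replace $2B$ by $K$ and $B^2$ by $M$ in the proof. For the logistic loss, $K=1/(1+e^{-\sqrt\J})$ and $M=\log(1+e^{\sqrt\J})$. For the hinge loss, $K=1$ and $M=1+\sqrt\J$. These choices yield \cite[Lemmas 7 and 8]{XDX}.

\paragraph{Biases}
For units $h(w_j^\T x+b_j)$ with $|b_j|\le\bar b$, index $S$ by $(w,b)$ and take $Y_i=L(w^\T x_i+b)$. Step 1 holds with $|h(0)|+L\bar b$ in place of $|h(0)|$, and Step 2 with $C_1C_3+\bar b$ in place of $C_1C_3$. So Theorem~\ref{thm:est} holds with $|h(0)|$ replaced throughout by $|h(0)|+4L\bar b$.

\subsection{Approximation Error}

Now let $h(t)=1/(1+e^{-t})$, and let $\nu$ be a probability measure on the ball $\|x\|\le C_1$. The target $g$ belongs to Barron's class \cite{Barron} and has $g(0)=0$. That is, $g$ is real-valued on the ball and, for some complex measure $\tilde g$,
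\begin{equation}\label{eq:barron}
g(x)=\int(e^{i\omega^\T x}-1)\,\tilde g(d\omega),\qquad C_1\int\|\omega\|\,|\tilde g|(d\omega)\le C.
\end{equation}
Write $\kappa=C_1C_3$ and $\gamma=\min\{(m-1)\theta,\pi/2\}$.

\begin{thm}\label{thm:app}
Let $d\ge2$, $\kappa\ge1$, $C_4\ge2C/\sqrt m$ and $m\theta\le\pi$. There is a $\theta$-diverse network $f(x)=\sum_{j=1}^m\alpha_jh(w_j^\T x+b_j)$ with $\|w_j\|=C_3$, $|b_j|\le\kappa$ and $\|\alpha\|\le C_4$ such that
\[
\|g-f\|_{L^2(\nu)}\le2C\Big(\frac1{\sqrt m}+\frac{1+2\ln\kappa}{\kappa}\Big)+C\kappa\sin\frac\gamma2 .
\]
\end{thm}

Theorem 3 of \cite{XDX} assumes $C_4\ge2C\sqrt m$ and $m\le2\lfloor\pi/(2\theta)\rfloor$, which imply our conditions on $C_4$ and $m$. Its last term is $4mC\kappa\sin(\theta'/2)$, with $\theta'=\min\{3m\theta,\pi\}\ge\gamma$.

Our statement corrects the printed one as follows. The $1/\sqrt n$ there comes from Barron's notation for the width and should be $1/\sqrt m$. We use Barron's normalization of $C$, and we require $d\ge2$ so that distinct lines exist. Finally, \cite{XDX} suppresses biases by appeal to a constant input feature. We display them, and impose the bound $C_3$ and the angle condition on the $w_j$ alone. Biases cannot simply be dropped: without them $f(x)+f(-x)=2f(0)$, which rules out approximating $\cos(\omega^\T x)-1$.

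\subsection{Proof}

The first lemma replaces the construction in \cite[Lemmas 10 and 12]{XDX}.

\begin{lemma}\label{lem:sep}
Let $d\ge2$ and $m\theta\le\pi$. For any unit vectors $u_1,\dots,u_m\in\R^d$ there are $\theta$-diverse unit vectors $v_1,\dots,v_m$ with $u_j^\T v_j\ge\cos\gamma$ for all $j$.
\end{lemma}

\begin{proof}
If $\gamma=\pi/2$, take $m$ lines in a plane at successive angles $\pi/m\ge\theta$, and choose $v_j$ on the $j$th line with $u_j^\T v_j\ge0$.

Otherwise $\gamma=(m-1)\theta$. Fix a unit vector $e$. Negating both $u_j$ and $v_j$ does not affect the claim. After sign changes and sorting we may therefore write $u_j=e\cos\beta_j+z_j\sin\beta_j$, with unit vectors $z_j\perp e$ and $0\le\beta_1\le\dots\le\beta_m\le\pi/2$. Set
\[
\phi_j=\max\{\beta_j-\gamma,0\}+(j-1)\theta,\qquad v_j=e\cos\phi_j+z_j\sin\phi_j .
\]
Then $\max\{\beta_j-\gamma,0\}\le\phi_j\le\max\{\beta_j,\gamma\}$. Hence $\phi_j\in[0,\pi/2]$ and $u_j^\T v_j=\cos(\phi_j-\beta_j)\ge\cos\gamma$. Also $\phi_{j+1}-\phi_j\ge\theta$, so for $j\ne k$,
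\[
|v_j^\T v_k|\le\cos\phi_j\cos\phi_k+\sin\phi_j\sin\phi_k=\cos(\phi_j-\phi_k)\le\cos\theta.\qedhere
\]
\end{proof}

The second lemma is Barron's approximation theorem with bounded weights \cite[Theorem 3]{Barron}, which \cite{XDX} quotes. We include a version of his argument for completeness.

\begin{lemma}\label{lem:barron}
For $\kappa\ge1$ there are unit vectors $u_j$ and numbers $|\alpha_j|\le2C/m$, $|b_j|\le\kappa$ such that $f_0(x)=\sum_{j=1}^m\alpha_jh(C_3u_j^\T x+b_j)$ satisfies
\[
\|g-f_0\|_{L^2(\nu)}\le2C\Big(\frac1{\sqrt m}+\frac{1+2\ln\kappa}\kappa\Big).
\]
\end{lemma}

\begin{proof}
We may assume equality in \eqref{eq:barron}, with $C>0$. Write $\tilde g=e^{i\varphi(\omega)}|\tilde g|$. For smooth $G$ and $|z|\le1$,
\[
G(z)-G(0)=\sum_{s=\pm1}\int_0^1sG'(st)\,\mathbf 1\{sz>t\}\,dt .
\]
Take $G(z)=\cos(C_1\|\omega\|z+\varphi(\omega))$ and $z=\omega^\T x/(C_1\|\omega\|)$, and integrate over $\omega\ne0$ against $|\tilde g|$. This gives
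\[
g(x)=2C\,\E\big[a\,\mathbf 1\{C_3u^\T x-\kappa t>0\}\big],\qquad
u=\frac{s\omega}{\|\omega\|},\quad a=-s\sin\big(C_1\|\omega\|st+\varphi(\omega)\big).
\]
Here $\omega,s,t$ are independent, $\omega$ has law $C_1\|\omega\|\,|\tilde g|(d\omega)/C$, $s$ is a uniform sign, and $t$ is uniform on $[0,1]$.

Let $\bar g(x)=2C\,\E[a\,h(C_3u^\T x-\kappa t)]$. Since $|a|\le1$ and $|h(r)-\mathbf 1\{r>0\}|\le\min\{1/2,e^{-|r|}\}$, integrating over $t$ gives
\[
|g-\bar g|\le2C\min\{1/2,\,2/\kappa\}\le2C(1+2\ln\kappa)/\kappa .
\]
For the second inequality use $1/2\le1/\kappa$ if $\kappa\le2$, and $2\le1+2\ln\kappa$ otherwise. The average of $m$ independent copies of $2Ca\,h(C_3u^\T x-\kappa t)$ has mean $\bar g(x)$ and variance at most $4C^2/m$ at every $x$. So some realization $f_0$ has $\|\bar g-f_0\|_{L^2(\nu)}\le2C/\sqrt m$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:app}]
Take $f_0$ from Lemma~\ref{lem:barron}, and form $f$ by replacing each $u_j$ with the $v_j$ of Lemma~\ref{lem:sep}. Then $f$ is $\theta$-diverse and $\|\alpha\|\le2C/\sqrt m\le C_4$. Since $h$ is $\frac14$-Lipschitz and $\|u_j-v_j\|\le2\sin(\gamma/2)$,
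\[
|f(x)-f_0(x)|\le\frac\kappa4\sum_j|\alpha_j|\,\|u_j-v_j\|\le C\kappa\sin\frac\gamma2
\]
on the ball. The triangle inequality finishes the proof.
\end{proof}

\section{Related Works}

\subsection{Diversity-Promoting Regularization}
The bounds studied here are due to Xie, Deng and Xing \cite{XDX}, who also present the analysis in \cite{XDXlong}. Xie et al.\ \cite{AC} obtain a tradeoff of the same kind under near-orthogonality constraints. Laakom et al.\ \cite{Laakom} measure the diversity of features instead of weights; they reuse the Rademacher estimate of \cite{XDX} and the same chain of standard lemmas.

We keep two plans from \cite{XDX}: diversity enters the estimation bound through the operator norm of $W$, and the approximating network is a perturbation of Barron's. The observation that vectors at separated latitudes are separated also appears there. Lemma~\ref{lem:sep} shows that moving the latitudes is enough.

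\subsection{Comparison Inequalities}
The inequality in Lemma~\ref{lem:compare} is known. It results from composing classical symmetrization with contraction; see Ledoux and Talagrand \cite{LT}. Replacing one summand at a time, and removing an absolute value by exchanging two indices, come from the contraction proof of Meir and Zhang \cite{MZ}, which Maurer \cite{Maurer} extended to vector-valued classes. What we add is the independent copy of the maximizer, which lets their argument start directly from a centered sum with no symmetry. We do not know an earlier source for this step.

\subsection{Generalization Performance of Neural Networks}
The reduction from a network to one unit through the $\ell_1$ norm of the outer weights, and the second-moment estimate for linear functions, are standard; see Bartlett and Mendelson \cite{BM}. The row-sum bound in Step 1 is Gershgorin's, whose use for Gram matrices is familiar from sparse approximation. Lemma~\ref{lem:barron} and its method belong to Barron \cite{Barron}, and the sampling step goes back to Maurey.

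\section{Conclusions}

The estimation bound for angularly diverse networks needs a row-sum estimate, one comparison lemma used twice, and McDiarmid's inequality. The approximation bound needs Barron's construction and a shift of sorted latitudes. Both results are upper bounds, and we make no claim that the true errors depend on $\theta$ in the same way.

\end{document}
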